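\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Hcurl}{H(\operatorname{curl})}
\newcommand{\Hdiv}{H(\operatorname{div})}
\newcommand{\dd}{\mathrm d}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tc}{\tau_{\rm cut}}

\title{Linear-Cost Algebraic Multigrid with Overlapping Smoothers and Spectral Coarse Grids for $\Hcurl$ and $\Hdiv$ on Quasi-Uniform Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

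\begin{document}
\maketitle

\begin{abstract}
Krzysik, Southworth, and Al Daas proved two-level convergence of LS-AMG-DD, a spectral algebraic multigrid method for sparse positive definite matrices $A=G^\top G$, from an approximation property in a block-Jacobi norm. We ask whether a multilevel method of this form can be robust and have linear cost. For lowest-order $\Hcurl$ and $\Hdiv$ elements in three dimensions, we show that the block-Jacobi property on nested aggregates forces a local problem of order $n^{2/3}$, once the weight of the differential term exceeds an explicit function of the spectral thresholds. We then keep block-diagonal interpolation, Galerkin coarse matrices, and overlapping Schwarz smoothing, but build the local eigenproblems from matrix-valued cutoffs. The only problem data used are $G$ and its graph. Whenever this graph is doubling, the resulting variable V-cycle reduces the energy norm of the error by a factor of four, on any number of levels. If stable local cutoffs exist at all scales, and the threshold is a large enough constant, then setup and cycle take $O(n)$ operations in exact arithmetic. The method does not need to know these cutoffs. We verify the condition for N\'ed\'elec and Raviart--Thomas elements of fixed degree on unstructured quasi-uniform meshes of a cube, with coefficients of bounded contrast, uniformly in the weights of the differential and mass terms. We also verify it for planar diffusion with linear elements and a constant anisotropy direction transversal to the mesh edges, uniformly in the anisotropy ratio. The constants are large, and the results are asymptotic.
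\end{abstract}

\noindent\textbf{Key words.} Algebraic multigrid, domain decomposition, spectral coarse spaces, overlapping Schwarz, de Rham complex, multilevel convergence, operator complexity

\smallskip
\noindent\textbf{MSC codes.} 65F08, 65N30, 65N55

\section{Introduction}

Conforming discretizations of $\alpha\|\operatorname{curl}u\|^2+\beta\|u\|^2$, and of the analogous form for the divergence, have a near-nullspace whose dimension is proportional to the number $n$ of degrees of freedom (DOFs). Classical algebraic multigrid (AMG) does not cope with this, and the established solvers use more than the linear system. Geometric multigrid needs nested meshes \cite{AFW00,Hiptmair}. Auxiliary-space methods and edge-element AMG need the discrete gradient or related maps \cite{HX,RS}; see \cite{Shen} for recent work on algebraic coarsening in $\Hcurl$. Hierarchical matrices approximate inverse Maxwell matrices, with logarithmic overhead \cite{FMP}. In spectral domain decomposition (DD), local eigenproblems select the coarse space and a threshold controls the two-level condition number \cite{AJNT,BDNT,GenEO}. The multilevel bounds for such methods deteriorate with the number of levels \cite{AGJT,BSSS}, and the threshold does not control how many vectors are selected.

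The least-squares AMG-DD (LS-AMG-DD) solver \cite{KSW,SAWT} applies to symmetric positive definite (SPD) matrices given in Gram form, $A=G^\top G$. It combines overlapping smoothers with spectral interpolation that is block diagonal over aggregates. Its aim is to be as robust as spectral DD and, where the problem permits, as cheap as AMG. Krzysik, Southworth, and Al Daas \cite{KSA} established two-level robustness by proving a weak approximation property (WAP) in the block-Jacobi norm. Their theory does not address further levels or the size of the coarse spaces.

This paper treats both questions and has three results.
\begin{enumerate}
\item The block-Jacobi WAP is too strong a requirement. For lowest-order $\Hcurl$ and $\Hdiv$ elements in three dimensions, with $\alpha/\beta$ above an explicit bound, it forces a local problem with at least $cn^{2/3}$ unknowns for every choice of nested aggregates (Theorem~\ref{thm:area}).
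\item A different local eigenproblem gives a hierarchy of the same form whose variable V-cycle has contraction number at most $1/4$, for every SPD Gram matrix on a doubling graph (Theorem~\ref{thm:conv}). If the matrix admits stable local cutoffs at all scales and the threshold is a large enough constant, then setup, storage, and cycle are $O(n)$ in exact arithmetic (Theorem~\ref{thm:cost}). No constant depends on the condition number of $A$.
\item The hypothesis holds for $\Hcurl$ and $\Hdiv$ elements of fixed degree on quasi-uniform meshes of a cube with bounded coefficient contrast, uniformly in $\alpha$ and $\beta$ (Theorem~\ref{thm:derham}). It also holds for linear elements and non-aligned constant anisotropy in the plane, uniformly in the anisotropy ratio (Theorem~\ref{thm:aniso}).
\end{enumerate}
We know of no earlier solver for these $\Hcurl$ and $\Hdiv$ problems with proved, parameter-uniform linear cost that uses neither a mesh hierarchy nor the maps of the de Rham complex.

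Two obstacles have to be overcome. First, a diagonal partition of unity turns curl-free or divergence-free vectors into vectors of high energy. We use minimal-energy extensions instead, applied one color at a time. Second, a computed coarse space need not inherit good cutoffs from the fine space. We therefore carry along a bounded local map from the fine space into each coarse space, and localize a power of this map in place of the identity.

Several ingredients have precedents. Matrix-valued weights are combined with local eigenproblems in deluxe BDDC \cite{OWZD}, and minimal-energy extensions define the coarse spaces of \cite{AJNT,DKW}. Smoothing of coarse vectors comes from smoothed aggregation \cite{BV,VMB}, and the variable V-cycle from \cite{BP}. Local decompositions compatible with the curl appear in \cite{Schoeberl}.

Section~\ref{sec:prelim} recalls LS-AMG-DD and fixes the aggregates. Section~\ref{sec:setup} defines the coarse spaces, and Section~\ref{sec:theory} proves the general bounds. Section~\ref{sec:fem} treats finite elements. Section~\ref{sec:area} compares with the block-Jacobi approach, and Section~\ref{sec:concl} concludes.

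\section{Preliminaries}
\label{sec:prelim}

\subsection{Background on LS-AMG-DD}

Let $A=G^\top G\in\mathbb R^{n\times n}$ be SPD, where $G$ has nonzero rows $\bm g_j^\top$. Put $\cI=\{1,\dots,n\}$ and $V=\mathbb R^n$. For $\Sigma\subseteq\cI$, let $1_\Sigma$ be the coordinate projection onto $\Sigma$. For a subspace $U\subseteq V$, let $U(\Sigma)$ consist of the vectors of $U$ supported in $\Sigma$. We regard all coarse spaces as subspaces of $V$.

\begin{definition}[Aggregation hierarchy]
An aggregation hierarchy consists of successively coarser nested partitions $\cA_0,\dots,\cA_L$ of $\cI$, where $\cA_0$ consists of singletons and $\cA_L=\{\cI\}$, together with subspaces
\[
V=V_0\supseteq V_1\supseteq\dots\supseteq V_L,
\qquad
V_\ell=\bigoplus_{\omega\in\cA_\ell}V_\ell(\omega).
\]
\end{definition}

Bases of the summands give block-diagonal interpolation matrices $P_\ell$ and coarse Gram factors $G_{\ell+1}=G_\ell P_\ell$. LS-AMG-DD produces such a hierarchy as long as the coarse DOFs from one aggregate stay together on later levels. Its reduced eigenproblem on $\omega\in\cA_\ell$ has order $\dim V_{\ell-1}(\omega)$, and for $\ell=L$ this number is the order of its coarsest matrix. If $V_\ell$ is selected with threshold $\tau_\ell$, then \cite[Sec.~3.2]{KSA} gives the block-Jacobi WAP
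\begin{equation}
\label{eq:wap}
\min_{\bm w\in V_\ell}\ \sum_{\omega\in\cA_\ell}\|1_\omega(\bm v-\bm w)\|_A^2\le\tau_\ell\|\bm v\|_A^2
\qquad\forall\,\bm v\in V_{\ell-1},\quad 1\le\ell<L.
\end{equation}

Given subdomains $\Omega_i$ that are unions of level-$\ell$ aggregates, let $\Pi_i$ be the $A$-orthogonal projector of $V$ onto $V_\ell(\Omega_i)$. One step of additive Schwarz on level $\ell$, damped by $1/\nu$, propagates the error by
\begin{equation}
\label{eq:smoother}
S_\ell=I-\frac1\nu\sum_i\Pi_i .
\end{equation}
Let $\Pi_{V_L}$ be the $A$-orthogonal projector onto $V_L$. The Galerkin V-cycle with $m_\ell$ pre- and post-smoothing steps on level $\ell$, and an exact solve on $V_L$, has the error propagator
\begin{equation}
\label{eq:vcycle}
E_{\rm V}=\mathcal E^{*}\mathcal E,
\qquad
\mathcal E=(I-\Pi_{V_L})\,S_{L-1}^{m_{L-1}}\cdots S_0^{m_0},
\end{equation}
where $*$ denotes the $A$-adjoint.

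\subsection{Local energies and aggregates}

The following assumption is in force through Section~\ref{sec:theory}. It concerns only sparsity.

\begin{assumption}
\label{ass:graph}
A connected graph on $\cI$ is given in which each row of $G$ is supported in a clique. Let $B(x,r)$ denote closed balls in its path metric. There are an integer $\Lambda\ge2$ and a number $d\ge1$ such that
\begin{enumerate}
\item[(i)] for all $r>0$, every ball of radius $2r$ is covered by $\Lambda$ balls of radius $r$;
\item[(ii)] $|B(x,r)|\ge r^d/\Lambda$ for $1\le r\le\operatorname{diam}\cI$, and $G$ has at most $\Lambda n$ rows.
\end{enumerate}
\end{assumption}

Part (i) says that the graph is doubling. Part (ii) is used only to count operations, and its volume bound always holds with $d=1$. By (i),
\begin{equation}
\label{eq:pack}
\text{a ball of radius $2^{j-1}r$ contains at most $\Lambda^j$ points with mutual distances above $r$.}
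\end{equation}
Assign to each row of $G$ one DOF in its support, called its \emph{home}, and set
\[
|\bm v|_\Sigma^2:=\sum_{j:\ \operatorname{home}(j)\in\Sigma}(\bm g_j^\top\bm v)^2 .
\]
Summing these local energies over a partition of $\cI$ gives $\|\bm v\|_A^2$.

\begin{lemma}[Aggregates]
\label{lem:agg}
Let $r_0=1$, and let $r_{\ell+1}\ge2r_\ell$ be integers. There are nested partitions $\cA_\ell$, starting from singletons, with a center in each aggregate and an adjacency relation on each level, such that
\begin{enumerate}
\item[(i)] every aggregate lies within distance $r_\ell/2$ of its center, and distinct centers are more than $r_\ell/8$ apart;
\item[(ii)] distinct aggregates at distance at most $r_\ell$ are adjacent, and the centers of adjacent aggregates are at most $4r_\ell$ apart.
\end{enumerate}
Level $\ell+1$ is obtained from level $\ell$ in at most $|\cA_\ell|(2^\ell r_{\ell+1}/r_\ell)^C$ operations, where $C=C(\Lambda)$.
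\end{lemma}

\begin{proof}
We maintain a weighted graph on the centers whose path metric satisfies $\dist\le\delta_\ell\le\gamma_\ell\dist$, where $\gamma_\ell=\prod_{j<\ell}(1+2^{-j-2})<2$. Start with the given graph. Call two aggregates adjacent if their centers have $\delta_\ell\le4r_\ell$. Then (ii) follows from (i).

Write $r=r_{\ell+1}$. Choose greedily a maximal set of centers with mutual $\delta_\ell$-distances above $r/4$. Attach each old aggregate to a chosen center within $\delta_\ell$-distance $r/4$ of its own center. This gives (i).

Put $M=2^{\ell+2}$, and join two new centers by an edge of length $\delta_\ell$ whenever $\delta_\ell\le2(M+1)r$. Clearly $\delta_{\ell+1}\ge\dist$. For the upper bound, cut a shortest path between two new centers after every $Mr$ steps, and move each cut point to the center of its new aggregate. Consecutive points are at distance at most $(M+1)r$, so they coincide or are joined by an edge. Each move adds at most $r$ to the total length, whence $\delta_{\ell+1}\le\gamma_\ell(1+1/M)\dist$.

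All these steps use shortest-path searches of radius $O(2^\ell r)$. By \eqref{eq:pack}, each search meets at most $(2^\ell r/r_\ell)^C$ old centers.
\end{proof}

We stop at the first level $L$ with a single aggregate. On a fixed level $\ell$, let $\Sigma^{[s]}$ be the union of the aggregates within $s$ adjacency steps, or \emph{layers}, of an aggregate meeting $\Sigma$. Then $(\Sigma^{[s]})^{[s']}=\Sigma^{[s+s']}$ and
\begin{equation}
\label{eq:layers}
B(\Sigma,sr_\ell)\subseteq\Sigma^{[s]}\subseteq B\bigl(\Sigma,(4s+1)r_\ell\bigr).
\end{equation}
In particular, a row whose support meets $\Sigma$ has its support, and hence its home, in $\Sigma^{[1]}$. A linear map $F$ on $V$ or $V_\ell$ has \emph{reach} $s$ if $\supp F\bm v\subseteq(\supp\bm v)^{[s]}$ for all $\bm v$. In that case $1_\Sigma F\bm v$ depends only on the values of $\bm v$ on $\Sigma^{[s]}$.

\section{Spectral coarse spaces for overlapping smoothers}
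\label{sec:setup}

The inputs of the setup are $G$, the graph, the bound $\Lambda$, and a threshold $\tc\ge1$. Besides the spaces $V_\ell$, it computes linear maps $E_\ell:V_\ell\to V_\ell$, beginning with $E_0=I$. We describe the passage from level $\ell$ to level $\ell+1$.

\subsection{Subdomains and parameters}

Fix
\[
\chi=\Lambda^5,\qquad q=4\chi,\qquad t=\chi(4q+1),\qquad b=4t+2 .
\]
Choose a maximal family of \emph{seeds} $\omega_i\in\cA_\ell$ that are more than $q$ layers apart, and let $x_i$ be their centers. The sets $\omega_i^{[q]}$ cover $\cI$.

Seed centers are more than $qr_\ell$ apart, while seeds within $4q$ layers of $\omega_i$ have their centers in $B(x_i,16qr_\ell)$. By \eqref{eq:pack}, a greedy coloring therefore assigns colors $c(i)\in\{1,\dots,\chi\}$ such that the sets
\[
Q_i:=\omega_i^{[2q]}
\]
of one color are disjoint. Also by \eqref{eq:pack}, there is $\nu=\nu(\Lambda)$ such that each DOF lies in at most $\nu$ of the sets $\omega_i^{[2t+1]}$. This number plays the role of the row-touching constant of \cite[Sec.~4.1]{KSA}.

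The smoother is \eqref{eq:smoother} with this $\nu$ and with $\Omega_i:=\omega_i^{[2t]}$. The numbers of smoothing steps and the radii in Lemma~\ref{lem:agg} are
\begin{equation}
\label{eq:params}
m_\ell=c_0^{2\ell+2}\,2^{\ell(\ell+1)},
\qquad
r_{\ell+1}=\bigl(4b(m_\ell+1)+1\bigr)r_\ell,
\qquad
c_0=\bigl\lceil2^{\chi+6}\nu^2\sqrt{\tc}\,\bigr\rceil .
\end{equation}
Note that $\sqrt{m_\ell}=c_02^\ell\sqrt{m_{\ell-1}}$, with $m_{-1}=1$.

\subsection{Matrix-valued cutoffs}

For $0\le c\le\chi$, define
\[
\cZ_c=\bigcup_{c(i)\le c}\omega_i^{[2q-4c]},
\qquad
\cZ_c^-=\bigcup_{c(i)<c}\omega_i^{[2q-4c]} .
\]
Then $\cZ_0=\emptyset$, $\cZ_\chi=\cI$, and
\begin{equation}
\label{eq:margin}
(\cZ_c^-)^{[4]}=\cZ_{c-1},\qquad 1\le c\le\chi .
\end{equation}
For $\bm u\in V_\ell$, let $\cH_i\bm u$ be the vector of least energy in $V_\ell(Q_i)$ that agrees with $\bm u$ on $\cZ_{c(i)}\cap Q_i$. This set is a union of aggregates, so admissible vectors exist, and $\cH_i$ is linear. Writing $E=E_\ell$, put
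\begin{equation}
\label{eq:cutoffs}
N_c=\Bigl(I-\sum_{c(i)=c}\cH_i\Bigr)E,
\qquad
\bm v^{(c)}=N_c\cdots N_1\bm v,
\qquad
X_i\bm v=E^{\chi-c(i)}\,\cH_iE\,\bm v^{(c(i)-1)},
\end{equation}
where $\bm v^{(0)}=\bm v\in V_\ell$. The maps $X_i$ take the place of a partition of unity.

\begin{lemma}[Sum of the cutoffs]
\label{lem:sum}
Suppose that $E$ has reach $1$. Then $\bm v^{(c)}$ vanishes on $\cZ_c$, and
\[
\sum_iX_i=E^\chi .
\]
Moreover, $X_i\bm v$ is supported in $\omega_i^{[t]}$ and depends only on the values of $\bm v$ there.
\end{lemma}

\begin{proof}
If $\bm v^{(c-1)}$ vanishes on $\cZ_{c-1}$, then $\bm u=E\bm v^{(c-1)}$ vanishes on $\cZ_c^-$ by \eqref{eq:margin}. The sets $Q_i$ of color $c$ are disjoint, so $\bm v^{(c)}$ vanishes on each $\cZ_c\cap Q_i$ by the definition of $\cH_i$. The rest of $\cZ_c$ lies in $\cZ_c^-$, and there $\bm v^{(c)}=\bm u=0$. This proves the first claim, and gives $\bm v^{(\chi)}=0$.

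The formula for the sum follows by adding the identities
\[
\sum_{c(i)=c}X_i\bm v=E^{\chi-c+1}\bm v^{(c-1)}-E^{\chi-c}\bm v^{(c)}
\]
over $c$. Finally, $N_c$ has reach $4q+1$, and both $2q+\chi$ and $2q+1+(\chi-1)(4q+1)$ are at most $t$.
\end{proof}

Lemma~\ref{lem:induction} below shows that $E_\ell$ has reach $1$ on every level.

\subsection{Local eigenvalue problems and interpolation}

The semidefinite forms $\|X_i\bm v\|_A^2$ and $|\bm v|^2_{\omega_i^{[t]}}$ depend only on the values of $\bm v$ on $\omega_i^{[t+1]}$. The local eigenproblem is to diagonalize them simultaneously on $V_\ell(\omega_i^{[t+1]})$. A vector $\bm\varphi$ of the diagonalizing basis is \emph{retained} if
\begin{equation}
\label{eq:retain}
\|X_i\bm\varphi\|_A^2>\tc\,|\bm\varphi|^2_{\omega_i^{[t]}} .
\end{equation}
This includes the modes with infinite eigenvalue. For $\bm v\in V_\ell$, expand the restriction of $\bm v$ to $\omega_i^{[t+1]}$ in this basis, and let $R_i\bm v$ be the retained part. Since both forms are diagonal,
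\begin{equation}
\label{eq:local}
\|X_i(I-R_i)\bm v\|_A^2\le\tc\,|\bm v|^2_{\omega_i^{[t]}}
\qquad\forall\,\bm v\in V_\ell .
\end{equation}

\begin{definition}[Interpolation]
\label{def:interp}
For $\omega\in\cA_{\ell+1}$, let $V_{\ell+1}(\omega)$ be the span of the vectors $1_\omega S_\ell^{m_\ell}X_i\bm\varphi$, over all seeds $i$ and their retained $\bm\varphi$. Put
\[
Y_\ell=\sum_iX_iR_i,
\qquad
E_{\ell+1}=S_\ell^{m_\ell}Y_\ell E_\ell\big|_{V_{\ell+1}} .
\]
\end{definition}

Both $S_\ell$ and $1_\omega$ preserve $V_\ell$, so this defines an aggregation hierarchy. The map $S_\ell^{m_\ell}Y_\ell$ takes values in $V_{\ell+1}$, so $E_{\ell+1}$ does too. The maps $E_\ell$ and $X_i$ are needed only during setup.

\section{General multilevel theory}
\label{sec:theory}

The analysis uses the maps
\[
F_0=I,\qquad F_{\ell+1}=S_\ell^{m_\ell}Y_\ell F_\ell .
\]
Thus $F_\ell:V\to V_\ell$, and $E_\ell$ is the restriction of $F_\ell$ to $V_\ell$. We first record how the smoother acts on local operators. We then show that $F_\ell$ is local, bounded, and close to the descending half of the V-cycle, which gives convergence. Finally, we use $F_\ell$ to transfer cutoffs from the fine space to $V_\ell$, which bounds the number of retained vectors.

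\subsection{Local operators and the smoother}

\begin{definition}
Fix a level. A linear map $F$ is \emph{$(K,s)$-local} if it has reach $s$ and $|F\bm v|_\Sigma\le K|\bm v|_{\Sigma^{[s]}}$ for all $\Sigma$ and $\bm v$. A \emph{$(K,s)$-splitting} of a linear map $D$ is a family of linear maps with $D=\sum_{x\in\cI}D_x$ such that, for all $\Sigma$ and $\bm v$,
\[
\supp D_x\bm v\subseteq\{x\}^{[s]},
\qquad
\Bigl\|\sum_{x\in\Sigma}D_x\bm v\Bigr\|_A\le K|\bm v|_{\Sigma^{[s]}} .
\]
\end{definition}

Taking $\Sigma=\cI$ shows that a $(K,s)$-local map has $A$-norm at most $K$. Hence, if $F$ is $(K',s')$-local and $D$ has a $(K,s)$-splitting, then $(FD_x)$ and $(D_xF)$ are $(KK',s+s')$-splittings of $FD$ and $DF$. Products of local maps obey the same rule. For sums, one adds the constants and takes the larger number of layers.

\begin{lemma}[Smoothing]
\label{lem:smooth}
Let $S=S_\ell$ and $m\ge1$.
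\begin{enumerate}
\item[(i)] $S^m$ is $(1,bm)$-local.
\item[(ii)] $I-S^m$ has a $(\sqrt m,bm)$-splitting.
\item[(iii)] Suppose that $D$ has reach $b$ and has a $(K,t+1)$-splitting whose terms take values in $V_\ell$. Then $S^mD$ is $(\nu K/\sqrt m,\,bm+b)$-local.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\widehat\Pi_i$ be the Euclidean projector onto $GV_\ell(\Omega_i)$, so that $G\Pi_i=\widehat\Pi_iG$. It involves only rows with home in $\omega_i^{[2t+1]}$. Therefore $\widehat T=\nu^{-1}\sum_i\widehat\Pi_i$ satisfies $0\preceq\widehat T\preceq I$, and it couples only rows whose homes are at most $b$ layers apart. Also, $S$ has reach $b$. Since $GS^m=(I-\widehat T)^mG$, part (i) follows.

For (ii), attach the term $\nu^{-1}\Pi_i\sum_{j<m}S^j$ to the center $x_i$. These terms sum to $I-S^m$. Put $\widehat T_\Sigma=\nu^{-1}\sum_{x_i\in\Sigma}\widehat\Pi_i$ and $\widehat U=\sum_{j<m}(I-\widehat T)^j$. Because $\widehat T_\Sigma^2\preceq\widehat T_\Sigma\preceq\widehat T$,
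\[
\|\widehat T_\Sigma\widehat U\|_2^2\le\max_{0\le\lambda\le1}\lambda\Bigl(\sum_{j<m}(1-\lambda)^j\Bigr)^2\le m .
\]
The matrix $\widehat T_\Sigma\widehat U$ reads only rows with home in $\Sigma^{[bm]}$, which proves (ii).

For (iii), let $\bm w_i\in V_\ell(\Omega_i)$ and $\|\bm z\|_A=1$. Then
\[
\Bigl(S^m\sum_i\bm w_i,\bm z\Bigr)_A=\sum_i(\bm w_i,\Pi_iS^m\bm z)_A,
\qquad
\sum_i\|\Pi_iS^m\bm z\|_A^2=\nu\bigl((I-S)S^{2m}\bm z,\bm z\bigr)_A\le\frac\nu m .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:damp}
\Bigl\|S^m\sum_i\bm w_i\Bigr\|_A^2\le\frac\nu m\sum_i\|\bm w_i\|_A^2 .
\end{equation}
Partition $\cI$ into sets $C_i\subseteq\omega_i^{[q]}$ and take $\bm w_i=\sum_{x\in C_i}D_x\bm v$. Since $q+t+1\le2t$, we have $\bm w_i\in V_\ell(\Omega_i)$ and $\|\bm w_i\|_A\le K|\bm v|_{\Omega_i}$.

By (i), $\bm w_i$ contributes to $|S^mD\bm v|_\Sigma$ only if $\Omega_i^{[1]}$ meets $\Sigma^{[bm]}$, and then $\Omega_i\subseteq\Sigma^{[bm+b]}$. Apply \eqref{eq:damp} to these terms alone. Each DOF lies in at most $\nu$ subdomains, so
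\[
|S^mD\bm v|_\Sigma^2\le\frac{\nu^2K^2}{m}\,|\bm v|^2_{\Sigma^{[bm+b]}} .\qedhere
\]
\end{proof}

\subsection{Convergence of the V-cycle}

\begin{lemma}[Level induction]
\label{lem:induction}
On every level $\ell$, the map $F_\ell$ is $(\frac32-2^{-\ell-1},1)$-local, and $I-F_\ell$ has a $(4\sqrt{m_{\ell-1}},1)$-splitting. For $\ell<L$,
\begin{equation}
\label{eq:close}
\|F_{\ell+1}-S_\ell^{m_\ell}F_\ell\|_A\le2^{-\ell-2}.
\end{equation}
\end{lemma}

\begin{proof}
The first two claims hold for $F_0=I$. Assume them on level $\ell$, drop the subscript $\ell$, and put $K=4\sqrt{m_{\ell-1}}$. Lemma~\ref{lem:sum} gives $E^\chi-Y=\sum_iX_i(I-R_i)$. Attach the $i$th term to $x_i$. A row meets the supports of at most $\nu$ terms, so \eqref{eq:local} yields
\[
\Bigl\|\sum_{x_i\in\Sigma}X_i(I-R_i)\bm v\Bigr\|_A^2
\le\nu\tc\sum_{x_i\in\Sigma}|\bm v|^2_{\omega_i^{[t]}}
\le\nu^2\tc\,|\bm v|^2_{\Sigma^{[t]}} .
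\]
Thus $E^\chi-Y$ has a $(\nu\sqrt{\tc},t)$-splitting. Since $E^\chi F=F^{\chi+1}$,
\[
D:=F-YF=F(I-F)\sum_{j<\chi}F^j+(E^\chi-Y)F .
\]
The first summand has a $(2^{\chi+1}K,\chi+1)$-splitting. Its terms take values in $V_\ell$ because of the leading factor $F$. The second has a $(2\nu\sqrt{\tc},t+1)$-splitting, also with values in $V_\ell$. So $D$ has a $(K',t+1)$-splitting with values in $V_\ell$, where
\[
K'=2^{\chi+2}\nu\sqrt{\tc}\,K .
\]
The map $Y$ has reach $2t+1$, so $D$ has reach $b$. By \eqref{eq:params}, $\nu K'/\sqrt m\le2^{-\ell-2}$.

Now $F_{\ell+1}=S^mF-S^mD$. Parts (i) and (iii) of Lemma~\ref{lem:smooth} give \eqref{eq:close} and show that $F_{\ell+1}$ is $(\frac32-2^{-\ell-2},bm+b)$-local on level $\ell$. By parts (i) and (ii), the map
\[
I-F_{\ell+1}=(I-F)+(I-S^m)F+S^mD
\]
has a $(K+2\sqrt m+K',bm+b)$-splitting, and $K\le K'\le\sqrt m$. Finally, \eqref{eq:layers} and \eqref{eq:params} show that $bm+b$ layers on level $\ell$ lie within one layer on level $\ell+1$.
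\end{proof}

\begin{theorem}[Uniform V-cycle convergence]
\label{thm:conv}
Let $A=G^\top G$ be SPD with a graph as in Assumption~\ref{ass:graph}; part \textup{(ii)} is not needed. For every $\tc\ge1$, the V-cycle defined in Section~\ref{sec:setup} satisfies
\[
\|E_{\rm V}\|_A\le\tfrac14 .
\]
\end{theorem}

\begin{proof}
Each $S_\ell$ has $A$-norm at most one. Summing \eqref{eq:close} gives $\|F_L-S_{L-1}^{m_{L-1}}\cdots S_0^{m_0}\|_A\le\frac12$. As $(I-\Pi_{V_L})F_L=0$, we obtain $\|\mathcal E\|_A\le\frac12$ in \eqref{eq:vcycle}.
\end{proof}

\subsection{The number of retained vectors}

The next condition involves only the fine problem. The objects in it are not available to the setup.

\begin{definition}[Localizability]
\label{def:loc}
Let $\Theta\ge1$ and $\gamma\ge0$. We call $A=G^\top G$ \emph{$(\Theta,\gamma)$-localizable} if, for every integer $r\ge1$, there are matrices $\Xi_a\in\mathbb R^{n\times n}$, DOFs $y_a$, and subspaces $U_a\subseteq V$ such that
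\begin{enumerate}
\item[(i)] $\sum_a\Xi_a=I$, and every ball of radius $r$ contains $y_a$ for at most $\Theta$ indices $a$;
\item[(ii)] every nonzero entry of $\Xi_a$ has both indices in $B(y_a,r)$;
\item[(iii)] $U_a$ has codimension at most $\Theta r^\gamma$, and $\|\Xi_a\bm v\|_A\le\Theta|\bm v|_{B(y_a,r)}$ for all $\bm v\in U_a$.
\end{enumerate}
\end{definition}

For diagonal $\Xi_a$, part (iii) bounds the number of large eigenvalues in a GenEO-type problem \cite{GenEO}. The cutoffs that we use for $\Hcurl$ and $\Hdiv$ are not diagonal.

\begin{lemma}[Eigenvalue count]
\label{lem:count}
There are constants $\tau_*$ and $C_*$, depending only on $\Lambda$ and $\Theta$, with the following property. If $A$ is $(\Theta,\gamma)$-localizable and $\tc\ge\tau_*$, then each eigenproblem on level $\ell$ retains at most $C_*r_\ell^\gamma$ vectors.
\end{lemma}

\begin{proof}
In this proof, $C$ depends only on $\Lambda$ and $\Theta$. Use Definition~\ref{def:loc} with $r=r_\ell$, so that $B(y_a,r)\subseteq\{y_a\}^{[1]}$. Fix a seed $i$, and let
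\[
W=\bigl\{\bm v\in V_\ell:\ \bm v^{(c)}\in U_a\ \text{ for all }0\le c<\chi\text{ and all $a$ with }y_a\in\omega_i^{[t]}\bigr\}.
\]
At most $C$ indices $a$ occur, so $W$ has codimension at most $Cr_\ell^\gamma$ in $V_\ell$. Let $\bm v\in W$.

We first show that, for any seed $j$ of color $c$ with $Q_j\subseteq\omega_i^{[t]}$,
\begin{equation}
\label{eq:ext}
\|\cH_jE\bm v^{(c-1)}\|_A\le C\,|\bm v^{(c-1)}|_{Q_j}.
\end{equation}
Put $\Sigma=\omega_j^{[2q-4c]}$ and
\[
\bm u=E\bm v^{(c-1)}=F_\ell\sum_a\Xi_a\bm v^{(c-1)},
\qquad
\bm w=F_\ell\sum_{y_a\in\Sigma^{[2]}}\Xi_a\bm v^{(c-1)} .
\]
Since $F_\ell$ has reach $1$, the vector $\bm w\in V_\ell$ has three properties.
\begin{itemize}
\item It is supported in $\Sigma^{[4]}\subseteq Q_j$.
\item It equals $\bm u$ on $\Sigma$, because the omitted vectors $\Xi_a\bm v^{(c-1)}$ vanish on $\Sigma^{[1]}$.
\item It vanishes on $\cZ_c^-$, as does $\bm u$. Indeed, each $F_\ell\Xi_a$ has reach $3$, the vector $\bm v^{(c-1)}$ vanishes on $\cZ_{c-1}$, and \eqref{eq:margin} holds.
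\end{itemize}
As $\cZ_c\cap Q_j\subseteq\Sigma\cup\cZ_c^-$, the vector $\bm w$ is admissible in the minimization that defines $\cH_j\bm u$. Using $\|F_\ell\|_A\le2$ and Definition~\ref{def:loc}(iii), we get
\[
\|\cH_j\bm u\|_A\le\|\bm w\|_A\le2\sum_{y_a\in\Sigma^{[2]}}\|\Xi_a\bm v^{(c-1)}\|_A\le C\,|\bm v^{(c-1)}|_{Q_j},
\]
which is \eqref{eq:ext}.

Next let $s+4q+1\le t$. In the formula for $\bm v^{(c)}$, an extension $\cH_j$ affects the energy on $\omega_i^{[s]}$ only if $Q_j$ meets $\omega_i^{[s+1]}$. There are at most $C$ such seeds, and they satisfy $Q_j\subseteq\omega_i^{[s+4q+1]}$. The locality of $E$ and \eqref{eq:ext} therefore give
\[
|\bm v^{(c)}|_{\omega_i^{[s]}}\le C\,|\bm v^{(c-1)}|_{\omega_i^{[s+4q+1]}} .
\]
Apply \eqref{eq:ext} with $j=i$, and then apply the last inequality $c(i)-1$ times, starting from $s=2q$. Since $\|E^{\chi-c(i)}\|_A\le2^\chi$, this proves
\[
\|X_i\bm v\|_A^2\le\tau_*\,|\bm v|^2_{\omega_i^{[t]}}\qquad\forall\,\bm v\in W,
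\]
with $\tau_*=\tau_*(\Lambda,\Theta)$. Every nonzero combination of retained vectors satisfies \eqref{eq:retain}. If $\tc\ge\tau_*$, their span therefore meets $W$ only in zero.
\end{proof}

The count does not involve the dimension of $V_\ell$, so no loss accumulates from level to level.

\subsection{Linear complexity}

We work in exact arithmetic and charge $O(k^3)$ operations for a dense factorization or symmetric eigenproblem of order $k$.

\begin{theorem}[Linear cost]
\label{thm:cost}
Let $A=G^\top G$ be SPD, satisfy Assumption~\ref{ass:graph}, and be $(\Theta,\gamma)$-localizable with $3\gamma<d$. Let $\tc\ge\tau_*(\Lambda,\Theta)$. Then the setup of Section~\ref{sec:setup}, its storage, and one V-cycle are all $O(n)$, with constants depending only on $\Lambda$, $d$, $\Theta$, $\gamma$, and $\tc$. Consequently, $A\bm x=\bm f$ is solved to relative energy error $\delta\le\frac12$ in $O(n\log(1/\delta))$ operations, including setup.
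\end{theorem}

\begin{proof}
On level $\ell$ we store $E_\ell$ as a block-sparse matrix. For each $\omega\in\cA_\ell$ we also store the matrix of $|\cdot|_\omega^2$ on $V_\ell(\omega^{[1]})$. On level $0$ these matrices cost $O(n)$. On later levels they are obtained by summation and Galerkin projection, so the rows of $G$ are read only once.

Let $k_\ell=\max\{1,\max_{\omega\in\cA_\ell}\dim V_\ell(\omega)\}$. Each of $\cH_i$, $X_i$, $R_i$, and $\Pi_i$ involves boundedly many aggregates. The map $S_\ell^{m_\ell}Y_\ell E_\ell$ has reach $O(m_\ell)$, and $r_{\ell+1}/r_\ell=O(m_\ell)$. By \eqref{eq:pack}, every local computation leading to level $\ell+1$ thus involves at most $Cm_\ell^C$ aggregates of level $\ell$. Including Lemma~\ref{lem:agg}, the setup work on level $\ell<L$ is at most
\begin{equation}
\label{eq:work}
C\,|\cA_\ell|\,m_\ell^C\,k_\ell^3 .
\end{equation}
The same bound covers the storage, the $2m_\ell$ smoothing steps, and the transfers. For $\ell=L-1$ it also covers the coarsest solve.

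An aggregate of level $\ell+1$ receives vectors from at most $Cm_\ell^C$ seeds. Lemma~\ref{lem:count} gives $k_{\ell+1}\le Cm_\ell^Cr_\ell^\gamma$, and $k_0=1$. For $\ell<L$ there are at least two centers, and the balls of radius $r_\ell/16$ about the centers are disjoint. Hence $|\cA_\ell|\le Cnr_\ell^{-d}$. The sum of \eqref{eq:work} over all levels is therefore at most
\[
Cn\sum_{\ell\ge0}m_\ell^C\,r_\ell^{3\gamma-d}.
\]
By \eqref{eq:params}, $\log_2m_\ell\le\ell^2+C(\ell+1)$, whereas $r_\ell\ge\prod_{j<\ell}m_j\ge2^{(\ell^3-\ell)/3}$. So the series converges. The last claim follows from Theorem~\ref{thm:conv}.
\end{proof}

\section{Concrete estimates for certain finite-element problems}
\label{sec:fem}

Meshes in this section are simplicial, shape regular, and quasi-uniform, with size $h$. They need not arise by refinement. We use the standard bases. The factor $G$ is obtained by stacking Gram factors of the element and boundary-facet matrices, each with boundedly many rows; see \cite{KSW}.

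Two DOFs are adjacent if they belong to a common element, so the graph is the structural sparsity graph of $A$. The graph distance between distinct DOFs is comparable to one plus their Euclidean distance divided by $h$. Hence Assumption~\ref{ass:graph} holds with $d$ the space dimension and $\Lambda$ independent of $h$.

For bounded $r$, Definition~\ref{def:loc} is met by the coordinate projections $\Xi_a=1_{\{a\}}$ with $U_a=\ker\Xi_a$. So we consider only large $r$.

\subsection{N\'ed\'elec and Raviart--Thomas elements}
\label{sec:derham}

Let $\cD=(0,1)^d$ with $d\in\{2,3\}$. Let $V$ be the Lagrange, first-kind N\'ed\'elec, or Raviart--Thomas space of degree $p$. We view it as a space of differential forms \cite{AFW06}, so that the exterior derivative $\dd$ is the gradient, curl, or divergence. Consider
\begin{equation}
\label{eq:form}
\|u\|_A^2=\alpha\,(\mathsf a\,\dd u,\dd u)_\cD+\beta\,(\mathsf b\,u,u)_\cD
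+\eta\Bigl(\frac\alpha h+\beta h\Bigr)\|\operatorname{tr}u\|^2_{L^2(\partial\cD)} .
\end{equation}
Here $\alpha,\beta>0$ are arbitrary, and $\mathsf a,\mathsf b$ are measurable symmetric coefficients with eigenvalues in $[1,\rho]$. The choice $\eta=0$ gives natural boundary conditions. A fixed $\eta>0$ imposes essential conditions weakly, as in the experiments of \cite{KSA}.

\begin{theorem}[de Rham problems]
\label{thm:derham}
The matrix of \eqref{eq:form} is $(\Theta,0)$-localizable, where $\Theta$ depends only on $p$, $\rho$, $\eta$, and the regularity and quasi-uniformity of the mesh. Hence a fixed threshold gives contraction number at most $\frac14$ and $O(n)$ setup, storage, and cycle cost, uniformly in $h$, $\alpha$, and $\beta$.
\end{theorem}

\begin{proof}
We construct cutoffs that commute with $\dd$ up to a map of bounded rank. We do so for all of $V$ and, in parallel, for its subspace with zero trace. The latter is used when $\eta>0$.

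\emph{One dimension.} Divide $(0,1)$ into equal intervals of length $H\ge h$, with hat functions $\phi_j$. Let $\mu_j(u)$ be the mean of $u$ on $\supp\phi_j$, and put $Ju=\sum_j\mu_j(u)\phi_j$. In the zero-trace case, replace the two outer means by the endpoint values. For $f$ with antiderivative $\Phi$, define
\[
\kappa f=\Phi-J\Phi,\qquad\pi^1f=(J\Phi)' .
\]
These do not depend on the choice of $\Phi$. Let $\pi^0=J$, with the two endpoint terms omitted in the zero-trace case. For $u$ satisfying the boundary condition,
\begin{equation}
\label{eq:1d}
(\kappa f)'=f-\pi^1f,\qquad\kappa(u')=u-\pi^0u,
\end{equation}
and $\kappa f$ and $\pi^0u$ satisfy it too. All three operators have piecewise polynomial kernels supported in $|x-y|\le2H$. The kernel of $\kappa$ is $O(1)$, and those of $\pi^0$ and $\pi^1$ are $O(1/H)$.

\emph{Tensor products.} Write a form as $u=u_0+\dd x_i\wedge u_1$, where $u_0$ and $u_1$ do not contain $\dd x_i$. Acting in the variable $x_i$, put
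\[
\pi_iu=\pi^0u_0+\dd x_i\wedge\pi^1u_1,\qquad\kappa_iu=\kappa u_1 .
\]
For smooth forms, \eqref{eq:1d} gives $\dd\kappa_i+\kappa_i\dd=I-\pi_i$, because the derivatives in the other variables cancel. By density this extends to all forms with $u,\dd u\in L^2$ that satisfy the boundary condition, and $\kappa_i$ and $\pi_i$ preserve this class. In particular, $\pi_i$ commutes with $\dd$. With $\pi=\pi_1\cdots\pi_d$ and $\cK=\sum_i\pi_1\cdots\pi_{i-1}\kappa_i$, we obtain
\[
\dd\cK+\cK\dd=I-\pi .
\]
Let $\phi_a$ now be the tensor-product hat functions, which sum to one. Define
\begin{equation}
\label{eq:psi}
\Psi_au:=\dd(\phi_a\cK u)+\phi_a\cK\,\dd u=\phi_a(u-\pi u)+\dd\phi_a\wedge\cK u .
\end{equation}
The first expression shows that $\dd\Psi_a=\Psi_a\dd$. The second shows that $\sum_a\Psi_a=I-\pi$.

\emph{Discrete cutoffs.} For a finite-element form $u$, the forms $\Psi_au$ and $\phi_a\pi u$ are conforming and piecewise polynomial on some simplicial refinement of the mesh. They thus have single-valued traces on all subsimplices. The canonical interpolant $I_h$ is defined on such forms, preserves zero traces, and commutes with $\dd$ by Stokes' theorem \cite[Sec.~5]{AFW06}. Put
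\[
\Xi_au=I_h(\Psi_au+\phi_a\pi u),
\qquad
U_a=\{u:\ \pi u=0\text{ on }\supp\phi_a\}.
\]
Then $\sum_a\Xi_a=I$. Each $\Xi_a$ involves only DOFs within distance $CH$ of the node $a$. The coefficients of $\pi u$ have degree at most one in each variable on each coarse cube, so $U_a$ has bounded codimension. For $u\in U_a$,
\begin{equation}
\label{eq:commute}
\Xi_au=I_h\Psi_au,\qquad\dd\,\Xi_au=I_h\Psi_a\dd u .
\end{equation}

\emph{Stability.} Extend forms by zero, and let $w^\sharp(x)$ be the essential supremum of $|w|$ on the ball of radius $h$ about $x$. Scaling gives $\|I_hw\|_{L^2(T)}\le C\|w^\sharp\|_{L^2(T)}$ on every element $T$. The kernel bounds give
\[
(\kappa_iw)^\sharp(x)+H(\pi_iw)^\sharp(x)\le C\int_{-2H}^{2H}w^\sharp(x+s\bm e_i)\,ds .
\]
We combine these bounds with $|\dd\phi_a|\le C/H$, the second expression in \eqref{eq:psi}, and Minkowski's inequality. If $w$ is a finite-element form, the inverse inequality controls $w^\sharp$ by $w$ in $L^2$ on a neighborhood larger by $O(h)$. Hence
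\[
\|I_h\Psi_aw\|_{L^2(\cD)}\le C\|w\|_{L^2(\cD_a)},
\]
where $\cD_a$ is the part of $\cD$ within distance $CH$ of the node $a$. Take $w=u$ and $w=\dd u$. By \eqref{eq:commute},
\[
\|\Xi_au\|_{L^2(\cD)}\le C\|u\|_{L^2(\cD_a)},
\qquad
\|\dd\,\Xi_au\|_{L^2(\cD)}\le C\|\dd u\|_{L^2(\cD_a)}
\qquad\forall\,u\in U_a .
\]
The two volume terms of \eqref{eq:form} are bounded separately, so $\alpha$ and $\beta$ do not enter the constant.

Given a large $r$, choose $H$ comparable to $\min\{1,rh\}$, and let $y_a$ be a DOF next to the node $a$. If $H/(rh)$ is small enough, $B(y_a,r)$ contains all DOFs of the elements meeting $\cD_a$. This verifies Definition~\ref{def:loc} for $\eta=0$.

\emph{Weak boundary conditions.} For $\eta>0$, write $u=u^\circ+\sum_xu_x$. Here $u_x$ is the contribution of the boundary DOF $x$, and $u^\circ$ has zero trace. By scaling and the inverse inequality, $\|u_x\|_A^2$ is at most $C$ times the penalty term of $u$ on a boundary facet carrying $x$. So the local energy of $u^\circ$ is bounded by that of $u$ on a neighborhood larger by $O(h)$. Apply the zero-trace construction to $u^\circ$, and add each $u_x$ to the cutoff of one nearest node $a$. The supports of the $u_x$ have bounded overlap, so the same estimates hold.
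\end{proof}

\subsection{Rotated anisotropic diffusion}

Our second example uses the freedom to take $\gamma>0$. Let $V$ consist of the continuous piecewise linear functions on a mesh of $\cD=(0,1)^2$. For a unit vector $\bm e$, consider
\begin{equation}
\label{eq:aniso}
\|u\|_A^2=\|\partial_{\bm e}u\|_{L^2(\cD)}^2+\epsilon\|\partial_{\bm e^\perp}u\|_{L^2(\cD)}^2+\sum_{F\subset\partial\cD}\eta_F\|u\|^2_{L^2(F)},
\qquad0<\epsilon\le1,\quad\eta_F>0 .
\end{equation}

\begin{theorem}[Non-aligned anisotropy]
\label{thm:aniso}
Suppose that every interior mesh edge makes an angle of at least $\theta_0>0$ with the line spanned by $\bm e$. Then the matrix of \eqref{eq:aniso} is $(\Theta,\frac12)$-localizable, where $\Theta$ depends only on $\theta_0$ and the regularity and quasi-uniformity of the mesh. Since $\frac32<2$, Theorem~\ref{thm:cost} applies uniformly in $h$, $\epsilon$, and the $\eta_F$.
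\end{theorem}

\begin{proof}
Rescale so that $h=1$, and write $\|\cdot\|_R$ for the $L^2(R)$ norm. Choose $H$ and $\phi_a$ as in the previous proof, and put $\Xi_au=I_h(\phi_au)$. On an element $T$, the gradient of $\Xi_au$ differs from a nodal value of $\phi_a$ times $\nabla u$ by $O(H^{-1}\|u\|_T)$. On a boundary edge, $\|\Xi_au\|_F\le C\|u\|_F$.

Let $Q\subseteq\overline{\cD}$ be a square of side comparable to $H$ that contains all elements meeting $\supp\phi_a$. For a set $R$, let $R^+$ be the union of the elements meeting $R$. By the preceding bounds, it suffices to prove
\begin{equation}
\label{eq:poincare}
\|u\|_Q\le CH\|\partial_{\bm e}u\|_{Q^+}
\end{equation}
on a subspace of codimension $O(\sqrt H)$. We may assume that $H$ is large. Put $s=\sqrt H$.

The jump of $\nabla u$ across an edge is normal to that edge. It is therefore at most $1/\sin\theta_0$ times the jump of $\partial_{\bm e}u$. Let $R\subseteq Q$ be convex, with diameter $O(s)$ and area at least $s^2$. A segment in $R$ crosses $O(s)$ edges, and the pairs $(x,y)\in R^2$ whose segment crosses a given edge have measure $O(s^3)$. Integrating $|\nabla u(x)-\nabla u(y)|^2$ over $R^2$ shows that $\nabla u$ is within $Cs\|\partial_{\bm e}u\|_{R^+}$ of its mean in $L^2(R)$. Poincar\'e's inequality then gives an affine function $p_R$ with
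\begin{equation}
\label{eq:affine}
\|u-p_R\|_R\le Cs^2\|\partial_{\bm e}u\|_{R^+}.
\end{equation}

Take a square lattice of spacing $s$ aligned with $\bm e$. Keep the points $z$ for which the disc $B_z$ of radius $s$ lies in $Q$. Let $R_z$ be the intersection of $Q$ with the concentric disc of radius $5s$. The sets $R_z$ cover $Q$, and the sets $R_z^+$ have bounded overlap.

Let $\mu(z)\in\mathbb R^3$ hold the moments of $u$ on $B_z$ against translates of one orthonormal basis of affine functions. By \eqref{eq:affine}, and by integration in the direction $\bm e$,
\[
\|u\|_{R_z}\le C|\mu(z)|+Cs^2\|\partial_{\bm e}u\|_{R_z^+},
\qquad
|\mu(z+s\bm e)-\mu(z)|\le s\|\partial_{\bm e}u\|_{R_z},
\]
the latter whenever both points are kept. The kept points form $O(H/s)$ lines parallel to $\bm e$, each with $O(H/s)$ consecutive points. Require $\mu=0$ at the first point of each line. These are $O(\sqrt H)$ conditions. Summing along the lines gives
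\[
\sum_z|\mu(z)|^2\le C(H/s)^2s^2\|\partial_{\bm e}u\|_Q^2 .
\]
Since $s^2=H$, inequality \eqref{eq:poincare} follows.
\end{proof}

\section{Comparison with coarse spaces based on the block-Jacobi norm}
\label{sec:area}

The hierarchy of Section~\ref{sec:setup} has the same form as that of LS-AMG-DD, but it is not required to satisfy \eqref{eq:wap}. We now show that this requirement makes the coarse dimension of an aggregate grow at least like its surface area.

\begin{theorem}[Lower bound under the block-Jacobi WAP]
\label{thm:area}
Consider \eqref{eq:form} with $d=3$ and lowest-order N\'ed\'elec or Raviart--Thomas elements. There are $c,C>0$, depending only on $\rho$ and the regularity and quasi-uniformity of the mesh, with the following property. If an aggregation hierarchy satisfies \eqref{eq:wap} and
\begin{equation}
\label{eq:regime}
\frac\alpha\beta\ge Ch^2\Gamma^2,
\qquad
\Gamma:=\prod_{\ell=1}^{L-1}\bigl(1+\sqrt{6\tau_\ell}\bigr),
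\end{equation}
then $\dim V_{\ell-1}(\omega)\ge c\,n^{2/3}$ for some $1\le\ell\le L$ and some $\omega\in\cA_\ell$.
\end{theorem}

\begin{proof}
We may assume that $h$ is small.

\emph{A criterion.} Given $\bm v_0=\bm v\in V$, let $\bm v_\ell$ be the minimizer in \eqref{eq:wap} for $\bm v_{\ell-1}$. It depends linearly on $\bm v$. Each row of $G$ has at most six nonzero entries. Hence, for any union $\Sigma$ of level-$\ell$ aggregates,
\[
\|1_\Sigma(\bm v_{\ell-1}-\bm v_\ell)\|_A\le\sqrt{6\tau_\ell}\,\|\bm v_{\ell-1}\|_A .
\]
The choice $\Sigma=\cI$ gives $\|\bm v_\ell\|_A\le\prod_{j\le\ell}(1+\sqrt{6\tau_j})\|\bm v\|_A$. For $\omega\in\cA_\ell$ with $\ell<L$, summation over the levels then gives $\|1_\omega(\bm v-\bm v_\ell)\|_A\le\Gamma\|\bm v\|_A$. Suppose that a subspace $Z$ satisfies
\begin{equation}
\label{eq:Z}
\|1_\omega\bm v\|_A>\Gamma\|\bm v\|_A\qquad\forall\,\bm v\in Z\setminus\{0\}.
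\end{equation}
Then $\bm v\mapsto1_\omega\bm v_\ell$ is injective on $Z$, and so $\dim V_\ell(\omega)\ge\dim Z$.

\emph{Split kernel vectors.} Let $\cD'=[\frac14,\frac34]^3$. Call an element \emph{mixed} if it meets $\cD'$ and has DOFs both inside and outside $\omega$. Let $T$ be mixed.

In the N\'ed\'elec case, $T$ has two edges with a common vertex, exactly one of which is in $\omega$. Let $z_T$ be the gradient of the hat function at that vertex. Then $1_\omega z_T$ has circulation $\pm1$ around the face spanned by the two edges.

In the Raviart--Thomas case, $T$ has two faces exactly one of which is in $\omega$. Let $z_T$ be the curl of the edge basis function of their common edge. Then $1_\omega z_T$ has net flux $\pm1$ out of $T$.

In both cases $\dd z_T=0$, the support of $z_T$ avoids $\partial\cD$, and scaling gives
\[
\|\dd(1_\omega z_T)\|_{L^2(T)}\ge ch^{-1}\|z_T\|_{L^2(\cD)} .
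\]
Select a fixed fraction of the mixed elements such that the supports of their $z_T$ share no element, and let $Z$ be the span of these vectors. On $Z$ we have $\|\bm v\|_A^2\le\rho\beta\|\bm v\|_{L^2}^2$ and $\|1_\omega\bm v\|_A^2\ge c\alpha h^{-2}\|\bm v\|_{L^2}^2$. So \eqref{eq:regime} implies \eqref{eq:Z}.

\emph{Counting mixed elements.} Let $\cI'$ consist of the DOFs of the elements contained in $\cD'$, so that $n':=|\cI'|\ge cn$. Put $w(\omega)=|\omega\cap\cI'|$ and suppose that $w(\omega)\le n'/2$. We claim that there are at least $c\,w(\omega)^{2/3}$ mixed elements.

Let $U$ be the union of the elements with a DOF in $\omega$. Then $|U\cap\cD'|\ge c\,w(\omega)h^3$. At least $cn'$ elements in $\cD'$ have a DOF outside $\omega$. If half of them are mixed, the claim holds. Otherwise $|\cD'\setminus U|\ge c$, and the relative isoperimetric inequality in $\cD'$ shows that $\partial U$ has area at least $c\,w(\omega)^{2/3}h^2$ inside $\cD'$. The DOFs on a face of this surface are not in $\omega$, so the adjacent element of $U$ is mixed. This proves the claim, and therefore
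\begin{equation}
\label{eq:area}
\dim V_\ell(\omega)\ge c\,w(\omega)^{2/3}
\qquad\text{if }\omega\in\cA_\ell,\quad\ell<L,\quad w(\omega)\le n'/2 .
\end{equation}

Finally, descend from $\cI$ to an aggregate $\omega\in\cA_\ell$, $\ell\ge1$, with $w(\omega)>n'/2$, all of whose children $\omega'\in\cA_{\ell-1}$ have $w(\omega')\le n'/2$. By \eqref{eq:area},
\[
\dim V_{\ell-1}(\omega)=\sum_{\omega'}\dim V_{\ell-1}(\omega')\ge c\sum_{\omega'}w(\omega')^{2/3}\ge c\,(n'/2)^{2/3}.\qedhere
\]
\end{proof}

Condition \eqref{eq:regime} does not always require extreme parameters. If $1+\sqrt{6\tau_\ell}\le s$ on all levels and $s^{L-1}\le1/h$, then it holds as soon as $\alpha/\beta\ge C$. For bounded thresholds and $L=O(\log n)$, it holds once $\alpha/\beta$ exceeds a fixed power of $n$.

Suppose also that each aggregate has boundedly many children. Then some block of an interpolation matrix has at least $cn^{2/3}$ rows and columns. Dense storage of this block takes order $n^{4/3}$ entries, and a classical dense eigensolver takes order $n^2$ operations. These are the orders of nested dissection. By Theorem~\ref{thm:derham}, the same matrices admit $O(n)$ hierarchies with block-diagonal interpolation on nested aggregates. The lower bound thus comes from the block-Jacobi norm, and it can be avoided when the coarse space takes the overlap of the smoother into account.

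\section{Conclusion}
\label{sec:concl}

We have constructed a spectral AMG method for SPD Gram matrices on doubling graphs whose variable V-cycle converges independently of the matrix entries and the number of levels. With a large enough fixed threshold, its cost is linear whenever the fine problem is localizable with $3\gamma<d$. This covers $\Hcurl$ and $\Hdiv$ elements of fixed degree on quasi-uniform meshes of a cube with bounded coefficient contrast, uniformly in $\alpha$ and $\beta$. For the lowest-order problems in three dimensions, in the regime \eqref{eq:regime}, the block-Jacobi WAP on nested aggregates instead forces local problems of order $n^{2/3}$.

The overlaps and smoothing counts in Section~\ref{sec:setup} were chosen for the proof and are far too large for computation. We report no experiments and have not analyzed rounding errors. The convergence bound allows arbitrary coefficient contrast, but the cost bounds proved here do not cover high contrast, graded meshes, or growing polynomial degree. It remains open whether one layer of overlap and a few smoothing steps suffice with cutoffs of this kind.

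\end{document}
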